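# Trapping Max-Product: Local Optima of Cluster Based Message Passing for MAP LP-Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized MPLP (GEMPLP) tightens the LP relaxation of the MAP problem by passing messages between clusters of variables. On binary models, the fixed points of its pairwise version solve the relaxation. One might expect clusters to keep this guarantee, or sufficiently large clusters to restore it. We show that they do neither. For *every* pairwise model with enough variables, and *every* value above its LP optimum, GEMPLP with clusters of constant size has a fixed point at that value from which coordinate descent cannot escape, even with clusters of linear size. The failure also occurs from the standard initialization. We construct minimum cut problems on which GEMPLP, started from zero messages, misses the optimum under every schedule. On others, it enters after two sweeps a local optimum that clusters of size $\Omega(\sqrt n)$ cannot improve.

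Message passing algorithms for the MAP problem are often derived as block coordinate descent in the dual of a linear programming (LP) relaxation. The MPLP algorithm of Globerson and Jaakkola [6] is a standard example. Its bound can exceed the MAP value for two reasons: the relaxation may be loose, and the descent may stop short of the dual optimum.

For binary pairwise models the second problem does not arise. Every fixed point solves the LP, and every variable with an untied belief is decoded correctly [6, 11]. To address the first problem, [6] introduced GEMPLP, whose messages are defined on intersections of clusters. Adding clusters and continuing the descent has since become a main approach to exact MAP inference [12, 13, 14].

The resulting hierarchy of LPs is well studied, but the algorithm is a local search in these LPs. This leaves a basic question. For which models, and from which cluster size on, are the fixed points of GEMPLP as good as those of the pairwise relaxation?

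We show that there are no such models, at any cluster size from 18 up to a constant fraction of the number of variables. The proof writes the constant function 1 as an average of nonnegative local functions, all of which vanish on one locally consistent family of partial assignments. Multiplying the slack of any dual solution by this identity turns it into a local optimum. We then show how the updates themselves can reach local optima on attractive binary models, which pairwise MPLP solves exactly.

## 1 The GEMPLP Algorithm and its Failures

Let $f(\boldsymbol x)=\sum_{c\in\mathcal C}\theta_c(x_c)$ be a function of $n$ variables, each with at least two labels. Let $\mathcal S$ be the set of nonempty intersections of two distinct clusters. Let $\mathcal S(c)$ be those contained in $c$, and $m_c=|\mathcal S(c)|$.

GEMPLP keeps a message $\lambda_{c\to s}(x_s)$ for each $s\in\mathcal S(c)$. The *beliefs* are $b_s=\sum_c\lambda_{c\to s}$, and we write $\lambda_s^{-c}=b_s-\lambda_{c\to s}$. An update of cluster $c$ sets, for all $s\in\mathcal S(c)$ at once,

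$$\lambda_{c\to s}\leftarrow-\lambda_s^{-c}+\frac1{m_c}\max_{x_{c\setminus s}}R_c,\qquad R_c=\theta_c+\sum_{\hat s\in\mathcal S(c)}\lambda_{\hat s}^{-c}.\tag{1}$$

The messages give the upper bound

$$g(\boldsymbol\lambda)=\sum_s\max b_s+\sum_c\max\Big[\theta_c-\sum_{s\in\mathcal S(c)}\lambda_{c\to s}\Big]\ \ge\ \max f.\tag{2}$$

The second sum vanishes once every cluster has been updated, which leaves the objective used in [6].

A model is *attractive* if $x_i\in\{0,1\}$ and every $\theta_c$ is a quadratic polynomial with nonnegative coefficients on the products $x_ix_j$. Its MAP problem is a minimum cut problem. The pairwise relaxation is then tight, and so is every cluster relaxation [11, 18].

Our main results are the following.

- In every sufficiently large model, GEMPLP has fixed points at all values above the pairwise LP optimum. Clusters of linear size cannot improve them, and their untied beliefs can be prescribed arbitrarily (Prop. 4).
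- There are attractive models on which two sweeps from zero messages lead to a gap of $\Omega(n)$, which clusters of size $\Omega(\sqrt n)$ cannot reduce (Prop. 5).
- There is an attractive model on which GEMPLP from zero messages stays bounded away from the optimum under every schedule (Prop. 6).

## 2 Dual Descent and Traps

A *decomposition* is an identity $f=\sum_a\rho_a(x_a)$, where $a$ ranges over a list of sets of variables. Its *value* is $\sum_a\max\rho_a$, and its *width* is the largest $|a|$. Messages define a decomposition, whose terms are those in Eq. 2. For a pairwise model, LP duality gives a decomposition of width two whose value is the pairwise LP optimum.

A *$k$-move* may first add zero terms on any sets of size at most $k$. It then chooses a forest whose nodes are terms. Along each edge, it subtracts a function of the shared variables from one term and adds it to the other. We require that the value does not increase.

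Adding a cluster with zero messages is such a move. So is Eq. 1, which acts on a star and replaces the sum of its maxima by $\max R_c$. Max-sum diffusion and exact descent on tree shaped blocks are also covered.

A *$k$-consistent family* $H$ specifies a nonempty set $H_a$ of assignments for every set $a$ of at most $k$ variables, such that the projection of $H_a$ to any $a'\subseteq a$ equals $H_{a'}$. A decomposition of width at most $k$ is a *$k$-trap* if there is such a family with $H_a\subseteq\arg\max\rho_a$ for every term. The next fact is known (see [10, Prop. 6]), and we include its short proof.

**Proposition 1** *A $k$-move takes a $k$-trap to a $k$-trap with the same family and the same value.*

Choose a term and any member of $H$ on its set. By consistency we can proceed along the forest and choose a member of $H$ for every other term, so that neighbors agree on their shared variables. The transferred functions cancel on these choices, so the new terms sum there to the old value. The new value is no larger, and hence every choice maximizes its new term. The first choice was arbitrary, which proves the claim.

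For a small example, take $f=0$ on four variables in $\{-1,1\}$. The functions

$$-x_1x_2-x_1x_3-x_2x_3,\qquad x_1x_2-x_1x_4+x_2x_4,$$
$$x_1x_3+x_1x_4-x_3x_4,\qquad x_2x_3-x_2x_4+x_3x_4$$

sum to zero. Each has maximum 1, attained everywhere except on two opposite assignments. They form a 3-trap of value 4. This trap is specific to $f=0$, and one cluster of size four removes it. The next construction has neither limitation.

## 3 A Constant that Vanishes Locally

We use a standard property of random regular graphs [8, Sec. 4.6]. There is $\epsilon>0$ such that, for all large $N$, some simple 8-regular graph on $N$ vertices has at least $5.5|U|$ edges between $U$ and its complement, for every $U$ with $|U|\le\epsilon N$.

Fix such a graph, and let a bit $z_e$ specify the direction of each of its $4N$ edges. Let $o_{v,e}=1$ if $e$ points away from its endpoint $v$, and $o_{v,e}=-1$ otherwise. Define

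$$\phi_v=\tfrac14\sum_{e\ni v}o_{v,e}\in[-2,2],\qquad \sigma_v=\mathcal I(\phi_v=1).$$

We say that $v$ is *satisfied* if $\sigma_v=1$, that is, if its out-degree is six. Since $\sum_v\phi_v=0$, no orientation satisfies all vertices. For each ordered pair of vertices, possibly equal, let

$$u_{vw}=1-\tfrac12\left(\phi_v\sigma_w+\sigma_v\phi_w\right).\tag{3}$$

This function depends on the set $X_{vw}$ of at most 16 edges that meet $v$ or $w$.

**Proposition 2** *The functions $u_{vw}$ are nonnegative, and $\sum_{v,w}u_{vw}=N^2$ identically. For $k\le\epsilon N/4$ there is a $k$-consistent family $H$ on the edge bits such that $u_{vw}$ vanishes on $H_a$ whenever $a\supseteq X_{vw}$.*

If both vertices are satisfied then $u_{vw}=0$, and if neither is then $u_{vw}=1$. If only $w$ is satisfied then $u_{vw}=1-\phi_v/2\ge0$, and the remaining case is symmetric. Summing Eq. 3 gives

$$\sum_{v,w}u_{vw}=N^2-\Big(\sum_v\phi_v\Big)\Big(\sum_w\sigma_w\Big)=N^2.$$

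It remains to find a consistent family in which every fully assigned vertex is satisfied. This is done in App. A.

## 4 Fixed Points in Every Model

The messages of a trap may keep changing while its value stays constant. The following proposition, proved in App. B, supplies an exact fixed point.

**Proposition 3** *Suppose that the containment graph between $\mathcal C$ and $\mathcal S$ is connected, and that $\boldsymbol\lambda$ defines a $k$-trap. Then some $\boldsymbol\lambda^*$ is fixed by every update and defines a $k$-trap of the same value, with $\arg\max b_s^*\subseteq\arg\max b_s$ for all $s$.*

We can now state the main result.

**Proposition 4** *There is an absolute constant $C_0$ with the following property. Let $f$ have a decomposition of width $r\ge1$ and value $\Lambda_0$, and let*

$$r+16\le d\le k\le n/C_0.$$

*Take all sets of $d$ variables as clusters, with any potentials that sum to $f$. For every $\Lambda>\Lambda_0$ and every assignment $\hat{\boldsymbol x}$, GEMPLP has a fixed point such that:*

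1. *its value is $\Lambda$;*
2. *no sequence of $k$-moves lowers this value;*
3. *for all but $C_0k$ variables $i$, the belief $b_{\{i\}}$ has the unique maximizer $\hat x_i$.*

Choose $N=O(k)$ large enough for Prop. 2. Choose $C_0\ge2$ so that $4N\le C_0k$. Identify any $4N$ variables of the model with the edges of the graph, using a map from the labels of each onto $\{0,1\}$. Let $J$ be the set of remaining variables. Pull $H$ back to the labels, and extend it by requiring $x_i=\hat x_i$ for $i\in J$. The resulting family is $k$-consistent.

Write the given decomposition as $f=\Lambda_0-\sum_a\Delta_a$, where $\Delta_a=\max\rho_a-\rho_a\ge0$. Let $\gamma=(\Lambda-\Lambda_0)/n$. By Prop. 2,

$$\Lambda-f=\sum_{i\in J}\gamma\,\mathcal I(x_i\ne\hat x_i)+\frac1{N^2}\sum_{v,w}u_{vw}\Big[4N\gamma+\sum_{i\in J}\gamma\,\mathcal I(x_i=\hat x_i)+\sum_a\Delta_a\Big].\tag{4}$$

Expand the products on the right. Every resulting term is nonnegative, involves at most $r+16$ variables, and vanishes on $H$. Assign the terms of the first sum to the singletons $\{i\}$, and each other term to a cluster containing its variables. After a change of sign we obtain a $k$-trap

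$$f=\sum_c\theta'_c+\sum_s b_s$$

of value $\Lambda$. Up to constants, $b_{\{i\}}=-\gamma\,\mathcal I(x_i\ne\hat x_i)$ for $i\in J$, and all other beliefs are zero.

We next check that this decomposition comes from messages. Since $n\ge2d$, the set $\mathcal S$ consists of all nonempty sets of size below $d$, and the containment graph is connected. Fix a reference label for each variable, and expand functions in the basis of products of indicators of the other labels. Let $\lambda_{c\to s}$ be the part of $\theta_c-\theta_c'$ whose basis elements involve exactly the variables $s$.

Now compare coefficients in $\sum_c(\theta_c-\theta'_c)=\sum_s b_s$. The part of $\theta_c-\theta'_c$ involving all of $c$ is zero, since no other term can cancel it. The messages into $s$ sum to $b_s$ up to a constant. Thus the messages define the same trap, apart from the placement of constants. Props. 3 and 1 complete the proof.

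For a pairwise model we may take $r=2$, $d=18$, and $\Lambda_0$ equal to the LP optimum. Two choices of $k$ are of particular interest.

With $k=\lfloor n/C_0\rfloor$, messages on clusters of size 18 block all descent with clusters of linear size. This is optimal up to the constant, because one cluster of size $n$ solves the problem.

With $k=18$, only a constant number of variables are tied. Suppose the model is binary and attractive with a unique MAP assignment, and let $\hat{\boldsymbol x}$ be its complement. The fixed point can then have a value arbitrarily close to the MAP value, while all but a constant number of its single variable beliefs are untied and wrong. So partial decodability fails as well.

## 5 Starting from Zero Messages

Prop. 4 chooses the messages. For general potentials, zero messages may already be a trap. An example is $f=-\sum_v(\phi_v-1)^2$ with one cluster per vertex. For attractive potentials such a trap is always optimal: the maximizers of each $\theta_c$ are closed under coordinatewise maximum, so $x_i=\max H_{\{i\}}$ maximizes all terms. A bad trap must therefore be created by the updates.

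**Proposition 5** *There is $\kappa>0$ such that, for infinitely many $n$, some attractive model on $n$ variables has the following property. Its degrees, weights and cluster sizes are bounded by absolute constants. Started from zero messages and run in a fixed cyclic order, GEMPLP reaches after two sweeps a $\lfloor\kappa\sqrt n\rfloor$-trap of value at least $\max f+\kappa n$.*

The idea is to let a cluster send messages computed from one potential, and then switch it to another.

**The switch.** Let $P^0,P^1$ be multilinear polynomials in bits $y$, with nonnegative coefficients in degrees two and higher. Choose an affine function $\ell$ such that $P^0-\ell$ and $P^1-\ell$ have no negative coefficients. With two more bits $p,q$, form

$$\ell(y)+q\,(P^0-\ell)(y)+p\,(P^1-\ell)(y).\tag{5}$$

Every monomial in bits $t_i$ satisfies the identity [5]

$$\prod_{i\in I}t_i=\max_{\omega\in\{0,1\}}\omega\Big(\sum_{i\in I}t_i-|I|+1\Big).$$

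Using one auxiliary bit per monomial, Eq. 5 equals $\max_{\boldsymbol\omega}\Theta(y,p,q,\boldsymbol\omega)$ for an attractive potential $\Theta$.

Eq. 5 gives $P^0$ at $(p,q)=(0,1)$, which we call *phase 0*. It gives $P^1$ at $(1,0)$, which we call *phase 1*. Let $\chi=p-q$. Let $M\ge1$ bound the oscillation (maximum minus minimum) of Eq. 5 in $(p,q)$, for every $y$. Adding $-M\chi$ makes phase 0 optimal for every $y$, and adding $M\chi$ does the same for phase 1.

**The model.** Consider the $N^2$ pairs $\tau=(v,w)$ of Sec. 3. For each edge $e=vv'$, join $(v,w)$ to $(v',w)$ by a *link* $l$. Let $X_l$ consist of $e$ and the edges at $w$, and define $\psi_{\tau,l}=o_{v,e}\sigma_w/8$. Define links in the second coordinate symmetrically. Every $\tau$ has 16 links, and

$$\sum_l\psi_{\tau,l}=1-u_\tau,\qquad \psi_{\tau,l}=-\psi_{\tau',l}\quad\text{if $l$ joins $\tau$ and $\tau'$}.\tag{6}$$

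For each $\tau$, make a copy $z_\tau$ of the bits $X_\tau$, and a separate copy $y_{\tau,l}$ of the bits $X_l$ for each of its links. Let $Q_l$ be a large constant times the sum of all monomials on $X_l$, so that $Q_l\pm\psi_{\tau,l}$ have nonnegative coefficients. Let $K$ exceed the oscillations of these functions and of $\psi_{\tau,l}$. Writing $\mathrm{dist}$ for Hamming distance on $X_l$, set

$$P^0_\tau=17\sum_l(Q_l-\psi_{\tau,l})(y_{\tau,l}),\qquad P^1_\tau=-K\sum_l\mathrm{dist}(y_{\tau,l},z_\tau).$$

Let $\Theta_\tau$ be the corresponding switch, with its own bits $p_\tau,q_\tau,\boldsymbol\omega_\tau$ and a common bound $M$. The clusters are:

- $A_\tau$, containing all variables of $\Theta_\tau$, with potential $\Theta_\tau-M\chi_\tau$;
- $B_l$, containing $y_{\tau,l}$ and $y_{\tau',l}$, with potential $-K\,\mathrm{dist}(y_{\tau,l},y_{\tau',l})$;
- $F_\tau=\{p_\tau,q_\tau\}$, with potential $2M\chi_\tau$.

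They have 17, 2 and 1 intersections respectively. The model is attractive, its constants do not depend on $N$, and $n=\Theta(N^2)$. Phase 1 is optimal in $f$, and all distances can be made zero. Hence $\max f=MN^2$.

**The run.** Each sweep updates all $A_\tau$, then all $B_l$, then all $F_\tau$. We omit additive constants in messages, since they do not affect $g$.

In the first sweep $A_\tau$ is in phase 0, so it sends $Q_l-\psi_{\tau,l}$ to $y_{\tau,l}$. By Eq. 6 and the choice of $K$, both max-marginals in $B_l$ equal $2Q_l$. Its message to $y_{\tau,l}$ is therefore

$$-(Q_l-\psi_{\tau,l})+Q_l=\psi_{\tau,l}.$$

Finally, $F_\tau$ sends $2M\chi_\tau$.

The clusters $A_\tau$ are disjoint, and an update ignores the cluster's own old messages. So we may reset their messages to make all beliefs zero, without changing the outcome of the second sweep. The decomposition then has zero terms on the $F_\tau$, and the terms

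$$\begin{aligned}A_\tau:&\quad\Theta_\tau+M\chi_\tau+\sum_l\psi_{\tau,l}(y_{\tau,l}),\\ B_l:&\quad-K\,\mathrm{dist}(y_{\tau,l},y_{\tau',l})-\psi_{\tau,l}(y_{\tau,l})+\psi_{\tau,l}(y_{\tau',l}).\end{aligned}$$

The second has maximum zero, attained when the two copies agree. For given $z_\tau$, the first is maximized in phase 1 with all copies agreeing, where it equals $M+1-u_\tau(z_\tau)$. Its maximum is thus $M+1$. The value of the decomposition is $\max f+N^2$.

To see that it is a trap, map an orientation $z$ to an assignment of the model. Give every copy its value in $z$, put every switch in phase 1, and set each auxiliary bit to its monomial. Each variable is a function of a fixed set of at most 16 edge bits. For a set $a$ of variables, let $X(a)$ be the union of these sets, and take the image of $H_{X(a)}$. This defines a $\lfloor\epsilon N/64\rfloor$-consistent family. By Prop. 2 it maximizes every term above. The second sweep preserves the trap by Prop. 1, which proves Prop. 5.

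## 6 Arbitrary Schedules

The last construction depends on the order of the updates. We now show that no scheduling rule, adaptive or not, makes GEMPLP exact on all attractive models.

**Proposition 6** *There are an attractive model with 14 clusters and a constant $\eta>0$ such that $g(\boldsymbol\lambda)\ge\max f+2\eta$ after every finite sequence of updates from zero messages.*

Disjoint copies give a gap of $\Omega(n)$ with bounded clusters. The proof uses a stable form of the four variable example, and a timer that operates the switch only after the required messages have been sent.

**Wires.** The clusters are $A,Z$ and $B_l,B'_l$ for $l=1,\dots,6$. A *wire* through clusters $c_1,\dots,c_L$ consists of pairs of bits $t_0,\dots,t_L$. Cluster $c_j$ contains $t_{j-1},t_j$ and the potential $-K\,\mathrm{dist}(t_{j-1},t_j)$. The two ends $t_0,t_L$ also belong to $A$.

There are seven disjoint wires. For each $l$, a *link* passes through $B_l,B'_l$. The *timer* passes through $B_1,B_1',\dots,B_6,B_6',Z$. Each pair lies in exactly two clusters, and $2\le m_c\le13$.

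Identify the links with the arcs

$$1\to2,\quad1\to3,\quad1\to4,\quad2\to3,\quad3\to4,\quad4\to2.$$

Each of the four vertices has three link ends, and an odd number of them are starts. Let $\mathrm{eq}(t)$ indicate that the two bits of $t$ agree, and let $P^0$ be the sum of $\mathrm{eq}$ over the six starts.

To define $P^1$, arrange the three ends at each vertex in a ring of six bits. Charge $-1$ whenever the second bit of one pair differs from the first bit of the next. Let $\Theta$ be the switch for $P^0,P^1$, where $(p,q)$ is the last pair $t_{13}$ of the timer. The potential of $A$ is

$$\Theta+T\chi(t_0)-T_0\chi(t_{13}),$$

where $t_0$ is the first pair of the timer. We take

$$\eta=13^{-14},\qquad T_0=2M/\eta,\qquad T=(T_0+2M)/\eta,\qquad K=2T.$$

Since $K\ge T$ and $T-T_0\ge M$, a MAP assignment $\boldsymbol x^*$ sets all timer pairs to $(1,0)$, all link bits to zero, and the auxiliary bits optimally.

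**Updates on a wire.** Different wires do not interact outside $A$. The only intersection of $A$ with two pairs is $A\cap B_1$, and its timer pair interacts with nothing else in $A$. By induction, every message is a sum of functions of single pairs. We again omit constants.

On a given wire, let $\mu_j$ be the message to $t_j$ from the preceding cluster. Let $\nu_j$ be minus the message from the following cluster. As long as their oscillations are at most $K$, an update of $c_j$, with $m=m_{c_j}$, reads

$$\mu_j\leftarrow\big(1-\tfrac1m\big)\nu_j+\tfrac1m\mu_{j-1},\qquad \nu_{j-1}\leftarrow\big(1-\tfrac1m\big)\mu_{j-1}+\tfrac1m\nu_j.\tag{7}$$

Write the max-marginals of $R_A$ at the two ends as $h_0-\nu_0$ and $\mu_L-h_L$. An update of $A$ reads

$$\mu_0\leftarrow\tfrac{12}{13}\nu_0+\tfrac1{13}h_0,\qquad \nu_L\leftarrow\tfrac{12}{13}\mu_L+\tfrac1{13}h_L.\tag{8}$$

All $\mu_j,\nu_j$ are thus convex combinations of zero and past values of $h_0,h_L$. The values of $h_0,h_L$ found below have oscillation at most $K$, which justifies Eq. 7 by induction.

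Consider the scalar version of Eqs. 7 and 8, with constant $h_0,h_L\ge0$. It starts at zero and has nonnegative coefficients, so each entry is nondecreasing in time. If $(h_0,h_L)=(1,0)$, then $\mu_L=0$ until the schedule contains $A,c_1,\dots,c_L$ as a subsequence. Indeed, the first entry of index at least $j$ to become positive is $\mu_j$, and for $j\geq 1$ this requires $\mu_{j-1}>0$. Once the subsequence has occurred, all $\mu_j$, and all $\nu_j$ with $j<L$, are at least $13^{-(L+1)}\ge\eta$.

**The timer.** Here $h_0=T\chi$ and $h_{13}=T_0\chi-\delta$. The function $\delta(p,q)$ is the maximum of $\Theta$ plus the incoming link messages over all other bits, and has oscillation at most $M$.

Let $\pi$ and $\pi'$ be the scalar values of $\mu_{13}$ for the boundary values $(1,0)$ and $(0,1)$. By linearity, the function added to the switch in $R_A$ is

$$\mu_{13}-T_0\chi=\big(\pi T-(1-\pi')T_0\big)\chi-\bar\delta,$$

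where $\bar\delta$ has oscillation at most $M$.

Say that the timer has *expired* once its subsequence has occurred. We always have $\pi+\pi'\le1$. Any schedule can be extended until the timer expires, without decreasing $\pi'$. Hence $\pi'\le1-\eta$ at all times.

The coefficient of $\chi$ is therefore at most $-\eta T_0=-2M$ before expiry, and at least $\eta T-T_0=2M$ afterwards. For all values of the link bits, phase 0 is optimal in $R_A$ before expiry, and phase 1 is optimal from then on.

**The links.** In phase 0 each link has $h_0=\mathrm{eq}$ and $h_2=0$. Its functions $\mu_j,\nu_j$ are multiples of $\mathrm{eq}$, with coefficients in $[0,1]$. The timer's subsequence contains that of every link. So at expiry all these coefficients are at least $\eta$, except possibly those of $\nu_2$. This remains true until the next update of $A$, which overwrites $\nu_2$ without reading it.

Now consider a ring in phase 1. In $R_A$, a start contributes $-\alpha\,\mathrm{eq}$ and a terminal end contributes $+\alpha\,\mathrm{eq}$, each with its own $\alpha\in[\eta,1]$. The other three edges of the ring prefer agreement with weight one. An odd number of the six edges prefer disagreement, while any assignment has an even number of disagreements.

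Fix the bits of one end. If its preference is violated, all five other edges can be satisfied. If its preference is met, another edge must be violated. The least cost is then $\min(\alpha',\alpha'')$, where $\alpha',\alpha''$ belong to the other two ends. At both kinds of end this gives

$$h=\min(\alpha',\alpha'')\,\mathrm{eq}.$$

By Eqs. 7 and 8, all coefficients lie in $[\eta,1]$ from the first phase 1 update onward.

Vertex 1 has three starts. Starting from $\boldsymbol x^*$, we can make two of them disagree while the other four edges of its ring agree. After adjusting the auxiliary bits, this raises $R_A$ by at least $2\eta$. Since $R_A$ is a sum of terms of the decomposition,

$$g(\boldsymbol\lambda)-f(\boldsymbol x^*)\ge\max R_A-R_A(\boldsymbol x^*)\ge2\eta.$$

Every finite schedule can be ext}ended past expiry, and $g$ never increases. The bound therefore holds for all schedules, which proves Prop. 6.

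## 7 Related Work

Suboptimal fixed points for particular multi-label models appear in [9, 18], and their description by local consistency extends to clusters [10, 19]. On the positive side, fixed points are optimal for binary pairwise relaxations [6, 11]. They are also exact for submodular energies on ordered labels when messages are passed on single variables [3, 18, 19]. Weiss et al. [17] study decoding in the presence of ties, and Thapper and Živný [15] characterize the classes of potentials solved by the basic LP. Prop. 4 shows that, with cluster messages, no restriction on the potentials alone can guarantee optimal fixed points. We know of no earlier result of this kind, nor of an earlier attractive model on which GEMPLP fails from zero messages.

Cluster selection methods use a guaranteed decrease of the bound [14], frustrated cycles [13], or singleton arc consistency [12]. Props. 4 and 5 apply to every selection rule, as long as the subsequent updates are $k$-moves. Voráček and Werner [16] proved that the iterates of diffusion and max-marginal averaging converge. Our App. B borrows their idea of comparing sorted vectors of affine functions.

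The orientation constraints of Sec. 3 are a flow version of the Tseitin formulas, as used for instance in [7]. App. A adapts the width argument of Ben-Sasson and Wigderson [2], in the consistency form of Atserias and Dalmau [1]. The new step is Eq. 3, which turns a signed counting identity into a nonnegative one.

This step also has a reading in proof complexity. Since $4u_{vw}$ is integer valued, it defines a multiset of clauses of width at most 16. Every assignment violates exactly $4N^2$ of these clauses, and yet they need resolution width $\Omega(N)$ by [1]. In contrast, bounded width formulas in which every assignment violates exactly one clause have refutations of bounded depth. See [4] for such hitting formulas.

## 8 Conclusion

Adding clusters can only improve an LP relaxation, but it can remove the guarantees of the algorithm that optimizes it. We have shown that this happens in every sufficiently large model, that clusters of linear size do not repair it, and that it can happen from zero messages on minimum cut problems.

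For attractive models these results give a reason to solve the pairwise relaxation before adding clusters. In general, a guarantee for cluster based descent must control the path of the messages, or use steps other than $k$-moves, such as smoothing.

The examples are worst case constructions with large constants, and they do not predict behavior on typical data. Props. 5 and 6 use different models. It remains open whether triplet clusters alone can fail from zero messages on attractive models.

## A The Consistent Family

For a partial orientation $\rho$ of $|\rho|$ edges, let $D(\rho)$ be the least size of a vertex set that no extension of $\rho$ satisfies entirely. We claim that

$$D(\rho)\le\epsilon N\quad\Longrightarrow\quad D(\rho)\le2|\rho|.\tag{9}$$

Let $U$ be such a set of least size. Suppose that some $v\in U$ has at least six unassigned edges to the complement of $U$. By minimality, an extension of $\rho$ satisfies $U\setminus\{v\}$. We can reorient these unassigned edges to give $v$ out-degree six, without affecting $U\setminus\{v\}$. This contradicts the choice of $U$. Counting the edges between $U$ and its complement now gives $5.5|U|\le5|U|+|\rho|$, which is Eq. 9.

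For $|a|\le k$, let $H_a$ contain the orientations $\rho$ of $a$ with $D(\rho)>\epsilon N$. The empty orientation belongs to $H$, by Eq. 9 and $D\ge1$. Restricting $\rho$ cannot decrease $D$.

Suppose that $\rho\in H_a$ with $|a|<k$, and that neither extension to a new edge is in $H$. By Eq. 9, each extension has an unsatisfiable set of size at most $2k$. Their union shows that $D(\rho)\le4k\le\epsilon N$, a contradiction. Hence $H$ is $k$-consistent.

Finally, a fully assigned vertex that is not satisfied gives $D(\rho)=1$. Members of $H$ therefore have no such vertex, which completes the proof of Prop. 2.

## B Proof of Proposition 3

By connectivity, we can add constants to the messages so that each cluster term has maximum zero and each belief has maximum $t=g(\boldsymbol\lambda)/|\mathcal S|$. We pass to the star form of the dual used in [6], by setting

$$\beta_{c,s}(x_c)=\lambda_{c\to s}(x_s)+\frac1{m_c}\Big[\theta_c(x_c)-\sum_{\hat s\in\mathcal S(c)}\lambda_{c\to\hat s}(x_{\hat s})\Big].$$

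A *star assignment* $\xi$ at $s$ chooses an $x_c$ for every cluster $c\supseteq s$, with all choices agreeing on $s$. Its score is $W_s(\xi)=\sum_c\beta_{c,s}(x_c)$. Let $\mathcal P$ be the set of all $\boldsymbol\beta$ such that:

- $\sum_s\beta_{c,s}=\theta_c$ for every $c$;
- every score is at most $t$;
- the score equals $t$ whenever all the chosen $x_c$ belong to $H$.

The initial $\boldsymbol\beta$ lies in $\mathcal P$. The score vectors of $\mathcal P$ form a polyhedron. It is bounded, because scores are at most $t$, and the sum over $s$ of the average score at $s$ equals the average of $f$. We can therefore choose $\boldsymbol\beta^*\in\mathcal P$ whose score vector, sorted in decreasing order, is lexicographically least. Define

$$\lambda^*_{c\to s}(x_s)=\max_{x_{c\setminus s}}\beta^*_{c,s}(x_c).$$

Fix $c$ and $x_c$. The largest score at $s\in\mathcal S(c)$ among star assignments that use $x_c$ is

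$$M_s=\beta^*_{c,s}(x_c)+\lambda_s^{*,-c}(x_s),$$

and $\sum_sM_s=R^*_c(x_c)$. If $x_c\in H_c$, consistency gives $M_s=t$ for all $s$.

Suppose that the $M_s$ are not all equal, so that $x_c\notin H_c$. Shift each $\beta^*_{c,s}(x_c)$ to make $M_s$ equal to their mean. The result remains in $\mathcal P$, and every affected score is now below the old $\max_sM_s$. This lowers the sorted vector, a contradiction. Therefore

$$\beta^*_{c,s}=-\lambda_s^{*,-c}+R_c^*/m_c.$$

Maximizing over $x_{c\setminus s}$ shows that $\boldsymbol\lambda^*$ is fixed by Eq. 1.

The belief $b_s^*(x_s)$ is the largest score at $s$ with that $x_s$. It is at most $t$, with equality on $H_s$. The cluster term equals $\sum_s(\beta^*_{c,s}-\lambda^*_{c\to s})\le0$. On $H_c$ each summand is $M_s-b_s^*(x_s)=0$. Hence $\boldsymbol\lambda^*$ defines a $k$-trap of value $t|\mathcal S|=g(\boldsymbol\lambda)$.

Finally, $\boldsymbol\beta^*$ has the fewest scores equal to $t$ of any point in $\mathcal P$. At the midpoint of $\boldsymbol\beta^*$ and the initial $\boldsymbol\beta$, a score equals $t$ only if it does so at both points. So every score equal to $t$ at $\boldsymbol\beta^*$ was equal to $t$ initially. Initial scores are at most $b_s(x_s)$, and thus $b_s^*(x_s)=t$ implies $b_s(x_s)=t$.
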